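# Sparse Möbius Transforms with Generic Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations are needed to learn an $s$-sparse polynomial $f:\{0,1\}^n\to\mathbb R$ of degree $d$ when its monomials are adversarial but its coefficients are *generic*, as random coefficients are. Existing algorithms use random coefficients to exclude cancellation and make $O(sd\log(n/d))$ queries. Generic answers carry more information than this: they expose every linear dependence among the queries. We turn this into two polynomial-time algorithms and prove matching or nearly matching lower bounds. Let $n\ge d^{1+\varepsilon}$. For $s\le d$, the query complexity is $\Theta(d\log n+s^2)$. For $s=d^\alpha$ with $\alpha>0$ fixed, it follows a *staircase*: up to a polylogarithmic factor in $d$, it is $d\log n+d^r+s^{1+1/r}$ with $r=\lceil\alpha\rceil$. For $d^{\log d}\le s\le 2^{d^{1/3}}$, it is $\Theta(d\log n+sd\log d/\log s)$. In each case the cost of searching among the $n$ variables is paid once for the whole polynomial.

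## 1 Introduction

Computing a sparse Möbius transform means recovering the monomials and coefficients of a polynomial from its values on $\{0,1\}^n$. Equivalently, one reconstructs a weighted hypergraph from the total weights of its induced subhypergraphs. Erginbas, Kang, Polito and Ramchandran (2026) solve this problem with group testing. Their algorithm FASMT spends $O(d\log(n/d))$ queries on each of the $s$ monomials, and they prove a lower bound of $\Omega(sd\log(n/d)/\log s)$.

**Random coefficients.** FASMT assumes that no non-empty set of coefficients sums to zero. One justification for this assumption is that continuous random coefficients satisfy it almost surely, and the synthetic experiments of that paper use random weights. The lower bound, however, concerns small integer coefficients, for which an answer carries $O(\log s)$ bits. It says nothing about the random case. This leaves a basic question: *what is the query complexity when the support is worst-case and the coefficients are generic?*

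**Dependence among queries.** Counting bits cannot settle this question, since one real answer can reveal something about every monomial. Nor can the learner simply decode an answer as a subset sum, since it does not know the coefficients. What it can do is search for integer relations among its answers. For generic coefficients, each short relation is a linear identity that holds on every monomial separately. In the AND basis, such an identity can be multiplied by any other query. **One dependent query therefore makes all of its extensions unnecessary, and the cost of learning is governed by the faces and minimal non-faces of a simplicial complex with $s$ faces.**

### 1.1 Main Contributions

Let $Q(n,s,d)$ be the randomized query complexity for generic coefficients (Assumption 1), and take $n\ge d^{1+\varepsilon}$. The bounds below are collected in Corollary 11.

1. **Sparsity and dimension decouple.** The *Relation-based Sparse Möbius Transform* (RSMT, Theorem 6) uses $O(d\log n+s^2)$ queries for $s\le d$, and this is optimal. At $s=\sqrt d$ it improves on FASMT by a factor of order $s$.

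2. **A staircase.** For $s=d^\alpha$ and $n=\mathrm{poly}(d)$, we determine the exponent exactly: $Q=\widetilde\Theta(d^r+s^{1+1/r})$ with $r=\lceil\alpha\rceil$. Over polynomially long ranges, additional monomials are essentially free:

   | $\alpha$ | $(0,\frac12]$ | $[\frac12,1]$ | $[1,\frac43]$ | $[\frac43,2]$ | $[2,\frac94]$ | $[\frac94,3]$ |
   |---|---|---|---|---|---|---|
   | $Q$, up to logarithms | $d$ | $s^2$ | $d^2$ | $s^{3/2}$ | $d^3$ | $s^{4/3}$ |

3. **Large sparsity.** The *Two-Scale Sparse Möbius Transform* (TSMT, Theorem 9) uses $O(d\log n+sd\log d/\log s+s\log^2s)$ queries for all $s\ge d$. This is optimal up to a constant for $d^{\log d}\le s\le2^{d^{1/3}}$.

4. **Lower bounds at unlimited precision.** Theorem 10 holds for randomized algorithms, positive coefficients and exact real answers. It also shows that FASMT is optimal up to a constant when $n=2d$ and $s=d^r$ for a fixed integer $r$.

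### 1.2 Related Works

**Sparse polynomials in the additive model.** Without a degree bound, $O(sn)$ queries suffice for positive coefficients (Nakamura and Abe, 1995; Chakrabarty and Huang, 2012) and for continuous random ones (Wendler et al., 2021). Kang et al. (2024) use $O(sd\log n)$ queries when the support is random. For constant $d$, Bshouty and Mazzawi (2010) obtain $O(s\log n/\log s)$, which genericity reduces to $\Theta(s+\log n)$. Theorem 7.2 of Gao and Gao (2026) implies a lower bound of $\Omega(sd)$ for positive integer coefficients when $s\le d=n$. The closest work is that of Erginbas et al. (2026), whose bin refinement and residual subtraction we reuse. To our knowledge, none of these bounds had been improved by assuming generic coefficients.

**Integer relations.** Lattice methods for high-precision linear measurements go back to Lagarias and Odlyzko (1985). They were developed for regression by Gamarnik and Zadik (2018) and Gamarnik, Kızıldağ and Zadik (2019). Connelly, Gortler and Theran (2020) recover a graph from integer relations among generic edge lengths. Lemma 1 applies the same principle.

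**Standard monomials and borders.** Our routine Sweep is the algorithm of Möller and Buchberger (1982), run on a point set that the learner cannot see. Its normal forms are computed as in Faugère et al. (1993). The same pruning rule drives levelwise itemset mining. There, Mannila and Toivonen (1997) showed that the border must be examined, and Geerts, Goethals and Van den Bussche (2001) bounded the number of candidates with the Kruskal–Katona theorem. Sparse point indicators, which we use in Theorem 10, are a classical obstruction to interpolation (Roth and Benedek, 1991). What is new here is the reduction of additive queries to this setting, the two-scale amortization, and the resulting query complexity.

## 2 Preliminaries

We assume $2\le d\le n$ and $s\ge2$, and the learner knows these parameters. Logarithms are in base two, and $\binom m{\le r}=\sum_{i\le r}\binom mi$. The target is
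$$f(\mathbf x)=\sum_{A\in\mathcal K}F(A)\prod_{i\in A}x_i,$$
where $\mathcal K$ consists of at most $s$ subsets of $[n]$, each of size at most $d$. We call these sets monomials.

### 2.1 The Generic Additive Model

**Assumption 1 (Generic Coefficients).** We have $\sum_{A\in\mathcal K}z_AF(A)\neq0$ for every non-zero integer vector $\mathbf z$ with $\|\mathbf z\|_\infty\le(16s)^s$.

Restricting $\mathbf z$ to $\{0,1\}^{\mathcal K}$ gives the assumption of Erginbas et al. In particular, $f(\mathbf 1)=0$ only if $\mathcal K$ is empty, and we exclude that case from now on. Assumption 1 passes to every sub-sum of $f$.

The assumption holds almost surely for independent continuous coefficients. If the coefficients are independent and no value has probability above $2^{-\beta}$, it fails with probability at most $(2(16s)^s+1)^s2^{-\beta}$. So $O(s^2\log s)$ random bits per coefficient are enough.

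We define $Q(n,s,d)$ as the least worst-case number of queries with which a randomized algorithm recovers every generic $f$ with probability at least $2/3$. Running times count arithmetic operations, including rounding.

We use the following result of Håstad, Just, Lagarias and Schnorr (1989). Given $\mathbf v\in\mathbb R^t$ and an integer $\kappa\ge1$, one can in $\mathrm{poly}(t,\kappa)$ operations either find a non-zero $\mathbf u\in\mathbb Z^t$ with $\langle\mathbf u,\mathbf v\rangle=0$ and $\|\mathbf u\|_2\le2^{t/2+\kappa}$, or certify that no integer relation has norm below $2^\kappa$.

**Lemma 1 (Dependence Test).** *Let $\mathbf a_1,\dots,\mathbf a_t\in\{0,1\}^{\mathcal K}$ be unknown vectors, of which the first $t-1$ are linearly independent. From the numbers $v_i=\langle\mathbf a_i,F\rangle$, one can decide in polynomial time whether $\mathbf a_t$ lies in their span, and if so find its expansion.*

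*Proof.* Here $t\le s+1$. If the vectors are dependent, Cramer's rule gives an integer relation among them of norm at most $\sqrt{s+1}\,s!<(2s)^s$. It is also a relation among the $v_i$. So the algorithm above, run with $\kappa=\lceil s\log(2s)\rceil$, returns some $\mathbf u$.

Conversely, any returned $\mathbf u$ satisfies $\|\mathbf u\|_1\le\sqrt t\,2^{t/2+1}(2s)^s\le(16s)^s$. The integer vector $\sum_iu_i\mathbf a_i$ is orthogonal to $F$, so it vanishes by Assumption 1. Independence forces $u_t\ne0$. ∎

### 2.2 Tests and Bins

A *test* is a set $h\subseteq[n]$, and $A$ *passes* $h$ if $A\cap h=\emptyset$. We identify a list of tests with its index set. For a set $T$ of tests, let $\mathbf a_T\in\{0,1\}^{\mathcal K}$ indicate the monomials that pass every test in $T$. Setting the variables in these tests to $0$ and all others to $1$ gives the single query
$$f[T]=\langle\mathbf a_T,F\rangle .$$
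Entrywise multiplication satisfies $\mathbf a_T\odot\mathbf a_U=\mathbf a_{T\cup U}$.

*Example: One relation removes a test.* Let $f=ux_1+vx_2x_3$, with tests $h_1=\{1\}$ and $h_2=\{2\}$. The learner observes $f[\{h_2\}]=f[\emptyset]-f[\{h_1\}]$. By genericity, $\mathbf a_{\{h_2\}}=\mathbf a_\emptyset-\mathbf a_{\{h_1\}}$. Hence $f[U\cup\{h_2\}]=f[U]-f[U\cup\{h_1\}]$ for every $U$, and $h_2$ is never needed again.

The *label* of a monomial under a list $H$ is the set of tests it passes. An *$H$-bin* is a non-empty class of monomials with the same label. We write $f_B$ for the part of $f$ in bin $B$, and call $f_B[\emptyset]$ its *sum*. The next lemma is the refinement step of Wendler et al. and Erginbas et al.

**Lemma 2 (Bin Extraction).** *Given access to $f[T]$ for $T\subseteq H$, one can compute the labels and sums of the $H$-bins in polynomial time. Given also access to $f[T\cup U]$ for $T\subseteq H$, one can compute every $f_B[U]$.*

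*Proof.* Let $f_L$ be the part of $f$ with label $L$. Then
$$f[L\cup U]=\sum_{L'\supseteq L}f_{L'}[U].\tag{1}$$
This system is unitriangular on any collection of labels that includes those of all bins. Introduce the tests one at a time. For each new test $h$, solve (1) with $U=\emptyset$ on the at most $2s$ candidates $L$ and $L\cup\{h\}$. Discard the candidates with sum zero, which are exactly the empty ones. Finally, solve (1) for the given $U$. ∎

A *$(d,M)$-design* is a list of $\lceil e(d+1)\ln(20M)\rceil$ independent tests, each containing each variable independently with probability $1/(d+1)$. If there are fewer variables than this, we take all singleton tests instead. A list *locates* $\mathcal K$ if every $A\in\mathcal K$ is the complement of the union of the tests it passes. The following estimate is standard in group testing.

**Lemma 3 (Random Designs).** *Two fixed distinct sets of size at most $d$ receive the same label under a $(d,M)$-design with probability at most $1/(20M)$. A $(d,sn)$-design locates $\mathcal K$ with probability at least $19/20$.*

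*Proof.* Fix $|A|\le d$ and $i\notin A$. A random test contains $i$ and avoids $A$ with probability at least $1/(e(d+1))$. So no test does both with probability at most $1/(20M)$. For the first claim, take $i$ in the symmetric difference. For the second, take a union bound over at most $sn$ pairs $(A,i)$. Singleton tests never fail. ∎

## 3 Algorithms

Both algorithms first find the *values* of the coefficients, at a cost bounded independently of $n$. They then finish with the following procedure.

**Locate.** Query $f[\{h\}]$ for each test $h$ of a $(d,sn)$-design. Apply Lemma 1 with the unit vectors as the independent family, whose inner products with $F$ are the known coefficients. This recovers each $\mathbf a_{\{h\}}$, and hence the label attached to each coefficient. If the design locates $\mathcal K$, these labels give all the monomials.

### 3.1 Relation-based Sparse Möbius Transform

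Take two lists $H_0,H_1$ and number all their tests $1,2,\dots$. Order the sets of tests lexicographically by the key
$$\Big(|T\cap H_1|,\ \sum_{t\in T}2^t\Big),$$
and denote this order by $\prec$. For $0\le j\le\infty$, the family $\mathcal S_j=\{T:|T\cap H_1|\le j\}$ is an initial segment.

> **Algorithm 1: Sweep$(H_0,H_1,j)$**
>
> 1. Set $\Delta\gets\emptyset$.
> 2. While some unqueried $T\in\mathcal S_j$ has $T\setminus\{t\}\in\Delta$ for all $t\in T$:
>    - Query $f[T]$ for the $\prec$-least such $T$.
>    - Use Lemma 1 to test whether $\mathbf a_T\in\mathrm{span}\{\mathbf a_U:U\in\Delta\}$.
>    - If so, record its expansion. Otherwise, add $T$ to $\Delta$.

We call the members of $\Delta$ *faces*.

**Lemma 4 (Sweep Correctness).** *Sweep runs in polynomial time. The family $\Delta$ is closed under subsets, and $|\Delta|\le|\mathcal K|$. At termination, the number of faces contained in $H_0$ equals the number of $H_0$-bins. Moreover, any $f[T]$ with $T\in\mathcal S_j$ can then be computed in polynomial time without a query.*

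*Proof. (Sketch.)* If $\mathbf a_T$ depends on earlier vectors, multiplying the relation shows the same for every superset of $T$. The recorded relations therefore generate all the others. The full proof is in Appendix A.1. ∎

**Lemma 5 (Counting Queries).** *Let $\Delta\subseteq2^{[m]}$ be closed under subsets, and let $r\ge0$. The number of sets $T$ with $|T|>r$ and $T\setminus\{t\}\in\Delta$ for all $t\in T$ is at most*
$$\min\Big\{|\Delta|^{1+1/r},\ \frac{m|\Delta|}{r+1}\Big\},$$
*where the first term is omitted for $r=0$.*

*Proof. (Sketch.)* The two bounds come from the Kruskal–Katona theorem and from double counting (Appendix A.1). ∎

> **Algorithm 2: RSMT**
>
> 1. Draw a $(d,s^2)$-design $H$ and run Sweep$(H,\emptyset,0)$.
> 2. Compute the sums of the $H$-bins using Lemmas 2 and 4.
> 3. Run Locate with these sums as the coefficients.

**Theorem 6 (RSMT Correctness and Complexity).** *Let $m=\min\{n,\lceil e(d+1)\ln(20s^2)\rceil\}$. RSMT recovers a generic $f$ in $\mathrm{poly}(n,s)$ time with probability at least $9/10$. For every integer $r\ge0$, its number of queries is at most*
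$$\binom m{\le r}+\min\Big\{s^{1+1/r},\frac{sm}{r+1}\Big\}+\min\{n,\,O(d\log(sn))\}.$$

*Proof.* By Lemma 3, with probability at least $9/10$ all $H$-bins are singletons and the design in Locate locates $\mathcal K$. The output is then correct. Step 1 queries at most $\binom m{\le r}$ sets of size at most $r$, and Lemma 5 bounds the remaining sets. Step 2 makes no queries. The last term is the cost of Locate. ∎

### 3.2 Two-Scale Sparse Möbius Transform

For large $s$, Lemma 5 charges each monomial about $m\log d/\log s$ queries. RSMT uses $m\approx d\log s$ tests, while the optimal bound corresponds to $m\approx d$. The difficulty is that $O(d)$ tests need not separate all the monomials.

TSMT first uses $d+1$ tests to form bins of nearly equal monomials. It then resolves each bin with a short list of tests chosen for that bin. Done separately, each bin would incur its own term $\binom m{\le r}$. We avoid this by drawing the expensive local tests from one global pool, whose low-order values are measured for all bins together.

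**Parameters.** Let $s\ge d$. We first merge the variables into $n'=10s^2d^2$ new ones. On these we draw a $(d,sn')$-design $G$, so that $|G|=O(d\log s)$. Put
$$\rho=\lceil2e\ln(20s^2)\rceil,\qquad b=\lceil e(\rho+1)\ln(20s^2)\rceil=O(\log^2s),\qquad p=\lceil\log^2s\rceil,$$
$$\mu=d+b+|G|,\qquad N=2d^2\mu,\qquad j=\Big\lfloor\frac{\log s}{2\log(N+1)}\Big\rfloor .$$
Let $H$ consist of $d+1$ random tests, each containing each new variable independently with probability $1/(d+1)$. Assign each new variable to a uniformly random one of $N$ *cells*, and let $P$ be the list of cells, regarded as tests. All these choices are independent.

> **Algorithm 3: TSMT**
>
> 1. Draw a uniform map $\pi:[n]\to[n']$. In steps 2 and 3, replace $f$ by $\mathbf y\mapsto f(y_{\pi(1)},\dots,y_{\pi(n)})$.
> 2. Run Sweep$(H,G,1)$ and Sweep$(H,P,j)$. For each $H$-bin $B$, store $f_B[U]$ for all $U\subseteq G$ with $|U|\le1$ and all $U\subseteq P$ with $|U|\le j$.
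> 3. Take the $H$-bins $B$ in order of decreasing label size. Run the following on $f_B$, using stored values whenever possible.
>    - (a) Run Sweep$(\emptyset,G,\infty)$, aborting if it reaches $p+1$ faces. If it does not abort, go to (d).
>    - (b) Find the *center* of $B$, the monomial $C\in B$ minimizing $\sum_{i\in C}2^i$.
>    - (c) Let $P_C$ be the cells meeting $C$. Draw a $(\rho,s^2)$-design $E$ on $[n']\setminus C$. Run Sweep$(P_C\cup E,\,G,\,\infty)$.
>    - (d) Extract the $G$-bins of $f_B$. Read off the monomials from their labels and the coefficients from their sums.
> 4. Run Locate on the original $f$.

**Access to a bin.** Let $B$ have label $L$. Setting the variables in the tests of $L$ to zero leaves only $B$ and the bins whose labels strictly contain $L$. Those bins have already been recovered and can be subtracted. So one evaluation of $f_B$ costs one query.

**Lemma 7 (Shared Measurements).** *Step 2 obtains all the stored values with $O\big(sd/(j+1)+s+|G|\big)$ queries.*

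Call a monomial $A$ in a bin with center $C$ *bad* if two elements of $A\cup C$ share a cell. Let $\mathrm{bad}(B)$ be the number of bad monomials in $B$.

**Lemma 8 (Local Recovery).** *Suppose that $G$ locates the merged monomials. If step 3(c) is reached, suppose also that $E$ gives distinct labels to distinct sets $A\setminus C$ with $A\in B$. Then step 3 recovers $f_B$ with*
$$O\Big(|B|\Big(\frac d{j+1}+\frac d{\log s}+\log^2s\Big)\Big)+\mu\cdot\mathrm{bad}(B)$$
*queries.*

**Theorem 9 (TSMT Correctness and Complexity).** *For $s\ge d$, TSMT recovers a generic $f$ in $\mathrm{poly}(n,s)$ time with probability at least $7/10$, using*
$$O\Big(d\log n+\frac{sd\log d}{\log s}+s\log^2s\Big)$$
*queries.*

*Proof. (Sketch.)* With high constant probability, every monomial has at most $\rho$ elements outside the center of its bin, and only $O(s/\mu)$ monomials are bad. Summing Lemma 8 over the bins and adding Lemma 7 gives the bound. Appendix A.2 proves both lemmas and the theorem. ∎

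## 4 Lower Bounds

A dependent answer does not increase the rank, so one might hope to avoid such queries. The next theorem shows that this is impossible. A generic polynomial can conceal an extra monomial from every query except those matching one particular pattern.

**Theorem 10 (Query Complexity Lower Bound).** *Let $0\le r<m\le d$ and $\binom m{\le r}<s$. Then*
$$Q(n,s,d)\ge\frac13\binom m{r+1}.$$
*In addition, $Q(n,s,d)\ge d\log(n/d)-1$, and $Q(n,s,d)\ge s$ whenever $s\le\binom n{\le d}$. All three bounds hold for positive coefficients.*

*Proof. (Sketch.)* Take all monomials that omit at most $r$ of $m$ variables. Add the indicator of a point of $\{0,1\}^m$ with $r+1$ zeros. This creates one new monomial and preserves genericity, but changes the function only at that point. Appendix A.3 gives the details, and extends the bound to independent random coefficients. ∎

**Corollary 11 (Generic Query Complexity).** *Fix $\varepsilon>0$ and let $n\ge d^{1+\varepsilon}$.*

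1. *If $s\le d$, then $Q=\Theta(d\log n+s^2)$.*
2. *If $r\ge2$ is fixed and $d^{r-1}\le s\le d^r$, then*
$$\Omega\big(d\log n+d^r+s^{1+1/r}\big)\le Q\le O\big(d\log n+(d\log d)^r+s^{1+1/r}\big).$$
3. *If $d^2\le s\le2^{d^{1/3}}$ and $\alpha=\log s/\log d$, then*
$$\Omega\big(d\log n+sd^{1-2/\alpha}/\alpha\big)\le Q\le O\big(d\log n+sd/\alpha\big).$$
*These bounds agree up to a constant when $s\ge d^{\log d}$.*
4. *If $d$ is fixed and $s\le\binom n{\le d}$, then $Q=\Theta(s+\log n)$.*

*If instead $d\le n=O(d)$, then $Q=\Theta(d^r+s^{1+1/r})$ for each fixed $r\ge1$ and $d^{r-1}\le s\le d^r$.*

The proof is in Appendix A.4.

*Remark (Optimality of FASMT).* For $n=2d$ and $s=d^r$, the corollary gives $Q=\Omega_r(sd)$. Generic polynomials satisfy the non-cancellation assumption. So at these parameters no algorithm for non-cancelling real coefficients beats FASMT by more than a constant factor. The counting bound gives only $\Omega(sd/\log s)$ here.

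*Remark (Precision).* Some precision is indispensable. With $\beta$-bit integer coefficients, an answer has $O(\beta+\log s)$ bits. For $s=\sqrt d$ and $n=d^2$, describing the support takes $\Omega(sd\log n)$ bits. Recovery from $O(d\log n)$ queries therefore requires $\beta=\Omega(s)$.

## 5 Application to Hypergraph Reconstruction

Fix any hypergraph with $s$ edges of size at most $d$, and any weights. Perturb each weight once, by an independent and arbitrarily small continuous amount. Assumption 1 then holds almost surely, so Theorems 6 and 9 apply to the exact induced-weight oracle. The edges may overlap or be nested in any way.

The gain is largest for few, large edges, as in the metabolic networks studied by Erginbas et al. Their instance iML1515 has $n=1877$, $s=38$ and $d=331$, so $sd\log(n/d)\approx31{,}500$. At these parameters RSMT uses singleton tests, is deterministic, and needs no new queries in Locate. With generic weights in place of unit weights, it makes at most $1+n+s^2=3322$ queries. This is a worst-case guarantee in exact arithmetic, and we have not run experiments.

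## 6 Conclusion and Open Questions

With generic coefficients, the cost of a sparse Möbius transform splits into two parts. One group testing design locates all the monomials together. The remaining cost lies in telling the monomials apart, and its order is governed by the Kruskal–Katona theorem.

**Open questions.**

- **Remaining gaps.** For $n\gg d$, our bounds differ by $(\log d)^r$ on the plateau $d^r$ with $r\ge2$. They differ by $d^{2/\alpha}$ when $\alpha$ is unbounded and below $\log d$, and by a polylogarithmic factor in $s$ when $s>2^{d^{1/3}}$.
- **Fewer bits.** Do $O(s)$ random bits per coefficient suffice for the whole staircase? Our algorithms use $O(s^2\log s)$ bits, and we make no claim about noisy answers.
- **A known weight distribution.** Our lower bound lets the distribution of a coefficient depend on its monomial. Does the staircase persist when all coefficients are known to be uniform on $[1,2]$?

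## A Missing Proofs

### A.1 Proofs for RSMT

**Proof of Lemma 4.** The key is monotone under inclusion and additive on disjoint unions. Hence
$$U\prec T\ \text{ and }\ V\cap T=\emptyset\quad\Longrightarrow\quad U\cup V\prec T\cup V.\tag{2}$$

*Faces.* Call $T$ *standard* if $\mathbf a_T\notin\mathrm{span}\{\mathbf a_U:U\prec T\}$. Suppose $\mathbf a_T=\sum_{U\prec T}\lambda_U\mathbf a_U$ and $V\cap T=\emptyset$. Multiplying by $\mathbf a_V$ gives $\mathbf a_{T\cup V}=\sum\lambda_U\mathbf a_{U\cup V}$, so $T\cup V$ is not standard, by (2). Thus standard sets are closed under subsets.

Proper subsets of a set precede it, so Sweep makes its queries in increasing order. The standard sets preceding $T$ span the same space as all sets preceding $T$. By induction, Sweep therefore queries every standard set in $\mathcal S_j$ and adds exactly these to $\Delta$. Their vectors are independent, so $|\Delta|\le|\mathcal K|$. Each $\mathbf a_T$ with $T\in\mathcal S_j$ has a unique expansion in faces, and it involves only faces $U\preceq T$.

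The subsets of $H_0$ precede all other sets. The faces among them are thus a basis of $\mathrm{span}\{\mathbf a_T:T\subseteq H_0\}$. By inclusion–exclusion, this span is the space of vectors that are constant on $H_0$-bins. Its dimension is the number of bins.

*Evaluation.* Let $\Delta^+$ consist of the sets $U\cup\{t\}\in\mathcal S_j$ with $U\in\Delta$. This family has polynomial size and contains every non-empty queried set, so Sweep runs in polynomial time.

We compute the expansions of the sets $T=U\cup\{t\}\in\Delta^+$ in increasing order. If $T$ was queried, its expansion is known. Otherwise $T\setminus\{t'\}\notin\Delta$ for some $t'\in T$, and necessarily $t'\ne t$. Then $T\setminus\{t'\}$ is an earlier member of $\Delta^+$, with a known expansion $\sum\lambda_W\mathbf a_W$ in faces $W\prec T\setminus\{t'\}$. So $\mathbf a_T=\sum\lambda_W\mathbf a_{W\cup\{t'\}}$. By (2), each $W\cup\{t'\}$ is an earlier member of $\Delta^+$, and we substitute its expansion.

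For an arbitrary $T\in\mathcal S_j$, start from $\mathbf a_\emptyset$ and multiply in the tests of $T$ one at a time, expanding after each step. By (2), every set that arises lies in $\Delta^+$. Each expansion solves a full-rank $0/1$ system, so it has polynomial bit length. Taking the inner product with $F$ expresses $f[T]$ through queried values. ∎

**Proof of Lemma 5.** Every counted set has at least $r+1$ representations as $U\cup\{t\}$ with $U\in\Delta$ and $t\notin U$. There are at most $m|\Delta|$ such pairs, which gives the second bound.

For the first bound we use Lovász's (1979) form of the Kruskal–Katona theorem. It states that a family of $\binom x{i+1}$ sets of size $i+1$, with $x\ge i+1$ real, has at least $\binom xi$ distinct subsets of size $i$. The positive factors $(x-u+1)/u$ decrease for $u=1,\dots,i+1$, so $\binom x{i+1}^{1/(i+1)}\le\binom xi^{1/i}$.

Let $\delta_i$ be the number of faces of size $i$. For $i\ge r\ge1$, it follows that at most $\delta_i^{1+1/i}\le\delta_i|\Delta|^{1/r}$ counted sets have size $i+1$. Summing over $i$ finishes the proof. ∎

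### A.2 Proofs for TSMT

**Proof of Lemma 7.** Lemmas 4 and 2 give the stored values without queries beyond the two sweeps.

In either sweep, a queried set with $|T\cap H|>j$ has at least $j+1$ representations as a face plus a test of $H$. So there are at most $s(d+1)/(j+1)$ such sets.

In the second sweep, the remaining sets number at most $(d+2)^j(N+1)^j\le(N+1)^{2j}\le s$. In the first sweep, they number at most $(d+2)^j(|G|+1)$. This equals $|G|+1$ if $j=0$, and is at most $(N+1)^{2j}\le s$ otherwise. ∎

**Proof of Lemma 8.**

*Correctness.* A completed sweep in (a) or (c) determines $f_B[T]$ for every $T\subseteq G$. Since $G$ locates the monomials, its bins are singletons and their labels identify them. Lemma 2 then recovers $f_B$.

*Cost of (a).* Sets of size at most one are stored. By Lemma 5 with $r=1$, the other sets cost at most $|\Delta|^2\le(p+1)|B|$ queries, whether or not the sweep aborts.

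*Cost of (b).* By genericity, $f_B(\mathbf 1_X)\ne0$ exactly when $X$ contains a monomial of $B$. Start with $X=\emptyset$. While $f_B(\mathbf 1_X)=0$, use binary search to find the least $i$ with $f_B(\mathbf 1_{X\cup[i]})\neq0$, and add $i$ to $X$.

This lists the elements of $C$ in decreasing order. Indeed, suppose $i$ is the next element of $C$. Then $X\cup[i]$ contains $C$, while every subset of $X\cup[i-1]$ has smaller binary value than $C$.

The cost is $O(d\log n')=O(d\log s)$. Step (b) is reached only if $|B|>p\ge\log^2s$, so this is $O(|B|\,d/\log s)$.

*Cost of (c).* Put $H_0=P_C\cup E$. If $A$ is not bad and $i\in C$, then $A$ meets the cell of $i$ exactly when $i\in A$. So the $P_C$-label of $A$ determines $A\cap C$. By hypothesis, its $E$-label determines $A\setminus C$ among the monomials of $B$. Monomials that are not bad therefore lie in distinct $H_0$-bins.

By Lemma 4, at least $|B|-\mathrm{bad}(B)$ faces are contained in $H_0$. Hence at most $\mathrm{bad}(B)$ faces meet $G$. The sweep uses at most $\mu$ tests, and each queried set $T$ is of one of three kinds.

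- **$T$ meets $G$.** If $|T|=1$, its value is stored. Otherwise we can delete a test and leave a face that still meets $G$. There are at most $\mu\cdot\mathrm{bad}(B)$ such sets.
- **$T\subseteq H_0$ meets $E$.** Deleting a test of $E$ leaves a face. There are at most $b|B|$ such sets.
- **$T\subseteq P_C$.** If $|T|\le j$, its value is stored. Since $|P_C|\le d$, Lemma 5 applied to the faces inside $P_C$ bounds the remaining sets by $d|B|/(j+1)$.

Adding these costs proves the lemma. ∎

**Proof of Theorem 9.** Each of the following six events fails with probability at most $1/20$, given the earlier events on which its argument relies.

1. *The map $\pi$ is injective on the variables occurring in $f$.* There are at most $sd$ of them, and $\binom{sd}2/n'\le1/20$. On this event, the merged polynomial has the same coefficients as $f$ and degree at most $d$.

2. *Any $A,A'$ in the same $H$-bin satisfy $|A\setminus A'|\le\rho$.* Let $u=|A\setminus A'|\le d$. One test avoids $A'$ and meets $A$ with probability at least
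$$e^{-1}\big(1-e^{-u/(d+1)}\big)\ge\frac u{2e(d+1)}.$$
So $A$ and $A'$ share a bin with probability at most $e^{-u/(2e)}$. For $u>\rho$ this is at most $1/(20s^2)$. Take a union bound over ordered pairs.

3. *The design $G$ locates the merged monomials.* This is Lemma 3.

4. *Every design $E$ satisfies the hypothesis of Lemma 8.* By event 2, the sets $A\setminus C$ have size at most $\rho$. There are at most $s^2$ pairs over all bins, so Lemma 3 applies.

5. *At most $20s/\mu$ monomials are bad.* The bins and their centers depend only on $\pi$ and $H$, and hence are independent of $P$. A monomial is bad with probability at most $\binom{2d}2/N\le1/\mu$. Apply Markov's inequality.

6. *The design in step 4 locates $\mathcal K$.* This is Lemma 3 again.

With probability at least $7/10$, all six events hold. By induction over the bins, each subtraction is then exact and Lemma 8 applies. So step 3 finds all the coefficients, and step 4 returns $f$.

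Using $\sum_B|B|\le s$ and $d\le s$, the total number of queries is
$$O\Big(\frac{sd}{j+1}+\frac{sd}{\log s}+s\log^2s+d\log n\Big).$$
If $\log s\le d$, then $\log(N+1)=O(\log d)$, so $j+1=\Omega(\log s/\log d)$. If $\log s>d$, then $sd/(j+1)\le s\log s$. In both cases the stated bound follows. All lists and stored tables have polynomial size, so the running time is polynomial. We halt any run that exceeds the query or time bound. ∎

### A.3 Proof of the Lower Bound

**Proof of Theorem 10.**

*Step 1: The hard family.* For $W\subseteq[m]$, let $\psi_W=\prod_{i\in[m]\setminus W}x_i$. Choose numbers $c_W\in(2,3)$ for $|W|\le r$ which, together with $1$, are linearly independent over $\mathbb Q$. Put $f_0=\sum_{|W|\le r}c_W\psi_W$. For $Z\subseteq[m]$ with $|Z|=r+1$, let $f_Z=f_0+g_Z$, where
$$g_Z=\prod_{i\in Z}(1-x_i)\prod_{i\in[m]\setminus Z}x_i=\sum_{W\subseteq Z}(-1)^{|Z\setminus W|}\psi_W .$$
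The only new monomial is $\psi_Z$, with coefficient $1$. Each old coefficient changes by $0$ or $\pm1$. So $f_0$ and all the $f_Z$ are $s$-sparse, have degree at most $d$, and have positive, rationally independent coefficients.

*Step 2: Indistinguishability.* We have $f_Z(\mathbf x)=f_0(\mathbf x)$ unless the zeros of $\mathbf x$ within $[m]$ are exactly $Z$. Run a $q$-query algorithm on $f_0$, and on $f_Z$ for a uniformly random $Z$, with the same random bits. The two runs differ with probability at most $q/\binom m{r+1}$. When they agree, at most one is correct. Hence
$$\frac23+\frac23\le1+q\Big/\binom m{r+1},$$
which is the first bound.

*Step 3: The other bounds.* A single monomial with coefficient $1$ is generic and gives binary answers. Thus $2^q\ge\frac23\binom nd\ge\frac12(n/d)^d$.

Finally, fix $s$ monomials and draw their coefficients uniformly from $[1,2]^s$. Fix the random bits of an algorithm that makes fewer than $s$ queries. It has finitely many possible query sequences, and each defines a linear map with a non-zero kernel vector. The inputs recovered through a given sequence meet every line in that direction at most once, so they form a null set. The success probability is therefore zero. ∎

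*Independent random coefficients.* The first bound also holds for algorithms that need only succeed on coefficients drawn independently from unknown continuous distributions. Draw each $c_W$ uniformly from $[M,2M]$ and $w$ uniformly from $[1,2]$, and use $f_Z=f_0+wg_Z$. Given $w$, fewer than $s$ coefficients are shifted, each by at most $2$. So for each $Z$, the law of the coefficients is within total variation distance $2s/M$ of a product law. Apply Step 2 and let $M\to\infty$.

### A.4 Proof of Corollary 11

For $n\ge d^{1+\varepsilon}$, Theorem 10 gives $Q=\Omega(d\log n)$. It suffices to prove the other terms of each lower bound separately, and bounded parameter values are absorbed in the constants.

*Parts 1 and 2, and the case $n=O(d)$.* Fix $r\ge1$ with $d^{r-1}\le s\le d^r$. The upper bounds follow from Theorem 6, where $m=O(d\log d)$ in general and $m=O(d)$ when $n=O(d)$.

For the lower bounds, first take $m=\lfloor s^{1/r}\rfloor-2$ in Theorem 10. Since $\binom m{\le r}\le(m+1)^r<s$, we get $Q=\Omega_r(s^{1+1/r})$. Next take $m=d-2$, with $r-1$ in place of $r$. Since $\binom{d-2}{\le r-1}<s$, we get $Q=\Omega_r(d^r)$.

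*Part 3.* The upper bound is Theorem 9, because $\log^2s\le d/\log s$.

For the lower bound, let $r$ be least with $\binom d{\le r}\ge s$. Then $r\ge2$, and $s\le d^{2r}$ gives $r\ge\alpha/2$. From $2^{r-1}\le\binom d{\le r-1}<s$ we get $r-1\le d^{1/3}$. Hence $s>\binom d{r-1}\ge d^{2(r-1)/3}$, which gives $r\le2\alpha$.

Put $m_0=\lfloor d(4d)^{-1/r}\rfloor$. For large $d$ we have $m_0\ge\lfloor\sqrt d/2\rfloor\ge3r$. Every $m\ge3r$ satisfies $\binom m{\le r}\le2\binom mr$, so
$$\binom{m_0}{\le r}\le2\Big(\frac{m_0}d\Big)^r\binom dr\le\frac1{2d}\binom dr\le\frac12\binom d{r-1}<s.$$
Let $m$ be largest with $\binom m{\le r}<s$. Then $m_0\le m<d$, and
$$s\le\binom{m+1}{\le r}\le2\binom m{\le r}\le4\binom mr.$$
Theorem 10 now gives
$$Q\ge\frac13\binom mr\frac{m-r}{r+1}=\Omega\Big(\frac{sm_0}r\Big)=\Omega\Big(\frac{sd^{1-2/\alpha}}\alpha\Big).$$
If $\alpha\ge\log d$, then $d^{2/\alpha}\le4$, so the two bounds agree.

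*Part 4.* The lower bound is in Theorem 10. In Theorem 6, choose the largest $r\le m$ with $\binom m{\le r}\le s$. If $r=m$, the sweep makes at most $s$ queries. Otherwise put $\theta=m/(r+1)\ge1$. Then
$$s<\binom m{\le r+1}\le(e\theta)^{m/\theta},$$
so $\theta/\ln(e\theta)<m/\ln s=O(d)$ and $\theta=O(d\log d)$. The total is $O(sd\log d+d\log(sn))$, which is $O(s+\log n)$ for fixed $d$. ∎
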